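# Can Mixed Packing and Covering Be Accelerated Without Paying for the Width? Yes!

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed packing and covering linear program asks for $x\ge0$ with $Px\le\mathbf 1$ and $Qx\ge\mathbf 1$, where $P$ and $Q$ are nonnegative matrices with $N$ nonzeros. Known first-order solvers either depend at least quadratically on the inverse accuracy $1/\varepsilon$, or depend polynomially on the width of the instance. We show that both costs can be avoided. We treat variables as the clients of a federated method, run the 5GCS iteration of Grudzień, Malinovsky and Richtárik (2023), and tie the stepsize of each constraint to the highest price it has had so far. With client sampling, this gives expected time $O(N\varepsilon^{-1}\log^2N)$. With full participation, it gives a deterministic parallel algorithm with $O(\varepsilon^{-1}\log^4(N/\varepsilon))$ rounds of linear work. The previous width-independent round bounds were $\tilde O(\varepsilon^{-3})$ for mixed programs and $\tilde O(\varepsilon^{-2})$ for pure ones. Our main theorem also solves directed flow problems with $M$ commodities using $\tilde O(M/\varepsilon)$ single-commodity computations, which answers a question of Chen, Graur and Sidford (2025).

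## 1 Introduction

*Positive linear programs* are linear programs with nonnegative data and variables. They include the standard relaxations of matching, set cover and load balancing. We study their most general form,

$$\text{find } x\in\mathbb R^M_+\quad\text{such that}\quad Px\le\mathbf 1,\qquad Qx\ge\mathbf 1. \tag{1}$$

Here $P$ and $Q$ are nonnegative and together have $J$ rows and $N$ nonzeros. Rows of $P$ are *packing* rows, and rows of $Q$ are *covering* rows. The program is *pure* if one of the two matrices is a single row, which then encodes an objective.

An *$\varepsilon$-solution* is an $x\ge0$ with $Px\le(1+\varepsilon)\mathbf 1$ and $Qx\ge(1-\varepsilon)\mathbf 1$. The task is to find one whenever (1) is feasible. Throughout, $0<\varepsilon\le1/2$, and $\tilde O$ hides factors polylogarithmic in the input size and $1/\varepsilon$.

### 1.1 Width

The *width* measures how far a constraint can be overloaded by points of the search domain. If every variable is capped at the largest value it could take alone, a packing row can still be overloaded by a factor equal to its number of nonzeros. A method is *width-independent* if its cost depends at most polylogarithmically on this factor.

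### 1.2 Local training and client sampling

The 5GCS method of Grudzień et al. (2023) was designed for federated learning, and builds on Point-SAGA (Defazio, 2016). Each client owns a dual vector. A round has three steps:

a) the server takes a predictor step along the sum of the dual vectors,

b) a sampled cohort updates its vectors by approximately solving regularized local problems, and

c) the server takes a corrector step along the change, scaled by the inverse sampling probability.

The method is accelerated by its local solves, and it stays accelerated when only one client moves per round. This matters for (1), because the width does its damage when many variables move together.

### 1.3 Four generations of solvers

**1st generation (width-dependent).** Lagrangian relaxation with exponential penalties (Plotkin et al., 1995) needs a number of iterations that grows with $\varepsilon^{-2}$ and with the width.

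**2nd generation (width-independent).** Luby and Nisan (1993) solved pure programs in $\tilde O(\varepsilon^{-4})$ parallel rounds, and Young (2001) did the same for mixed ones. After the work of Allen-Zhu and Orecchia (2015), Mahoney et al. (2016) reached $\tilde O(\varepsilon^{-2})$ rounds for pure programs and $\tilde O(\varepsilon^{-3})$ for mixed ones. Sequentially, mixed programs take time $\tilde O(N/\varepsilon^2)$ (Young, 2014) or $\tilde O(N/\varepsilon+J/\varepsilon^2+M/\varepsilon^3)$ (Chekuri and Quanrud, 2018).

**3rd generation (accelerated, pure).** Accelerated coordinate descent gives sequential time $\tilde O(N/\varepsilon)$ for pure packing (Allen-Zhu and Orecchia, 2019) and pure covering (Wang et al., 2016).

**4th generation (accelerated, area-convex).** Sherman (2017) obtained the rate $1/\varepsilon$ for box-simplex games, and Sidford and Tian (2018) developed coordinate methods in that geometry. Boob et al. (2019) applied area convexity to (1), at a cost linear in the width. Chen, Graur and Sidford (2025) applied it to $M$-commodity flows in directed graphs with $E$ edges. They use $ME^{o(1)}/\varepsilon$ single-commodity convex flow computations, where earlier methods used $\tilde O(M/\varepsilon^2)$ minimum-cost flows (Grigoriadis and Khachiyan, 1996; Radzik, 1997).

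## 2 Contributions

**Table 1.** First-order solvers for (1), with logarithmic factors omitted. The width is the largest number of nonzeros in a row.

| Method | Mixed programs | Work | Parallel rounds |
|---|---|---|---|
| Young (2014), sequential | ✓ | $N/\varepsilon^2$ | – |
| Chekuri and Quanrud (2018) | ✓ | $N/\varepsilon+J/\varepsilon^2+M/\varepsilon^3$ | – |
| Mahoney et al. (2016) | ✓ | $N/\varepsilon^3$ | $1/\varepsilon^3$ |
| Mahoney et al. (2016) | ✗ | $N/\varepsilon^2$ | $1/\varepsilon^2$ |
| Allen-Zhu and Orecchia (2019); Wang et al. (2016) | ✗ | $N/\varepsilon$ | – |
| Boob et al. (2019) | ✓ | $N\cdot\text{width}/\varepsilon$ | $\text{width}/\varepsilon$ |
| **PeakCS** (Theorem 3.3) | ✓ | $N/\varepsilon$ | – |
| **PeakFP** (Theorem 3.5) | ✓ | $N/\varepsilon$ | $1/\varepsilon$ |

### 2.1 The open problems

> *Can mixed packing and covering programs be solved with $\tilde O(N/\varepsilon)$ work, whatever their width? Can this be done in $\tilde O(1/\varepsilon)$ parallel rounds?*

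To our knowledge both questions were open, the second even for pure programs. Chen, Graur and Sidford (2025, Section 1.1) pose a related one: do $\tilde O(M/\varepsilon)$ single-commodity flow optimizations suffice for multicommodity flow? Their factor $E^{o(1)}$ comes from the subroutine that controls the width.

### 2.2 Summary of results

We answer all three questions positively.

◇ **A general theorem.** PeakCS solves packing and covering problems over arbitrary convex blocks. It needs one approximate weighted projection onto one block per round (Theorem 3.1).

◇ **Sequential time.** Problem (1) is solved in expected time $O(N\varepsilon^{-1}\log^2(2J))$ (Theorem 3.3).

◇ **Multicommodity flow.** The concurrent, maximum and weighted maximum problems need $\tilde O(M/\varepsilon)$ quadratic-cost single-commodity flows (Theorem 3.4).

◇ **Small clients.** If no client can use more than a $1/B$ fraction of any resource, sampling improves the factor $1/\varepsilon$ to $1+1/(\varepsilon\sqrt B)$. Sampled multiplicative weights give $1+1/(\varepsilon^2B)$ (Devanur et al., 2011), which is larger when $B\ll\varepsilon^{-2}$.

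◇ **Parallel time.** PeakFP solves (1) deterministically in $O(\varepsilon^{-1}\log^4(N/\varepsilon))$ rounds (Theorem 3.5).

Several ingredients have precedents. The iteration is that of 5GCS, a relative of the stochastic primal-dual method of Chambolle et al. (2018). Diagonal stepsizes appear in Pock and Chambolle (2011), and weighting one player's regularizer by the other's variables is due to Sherman (2017). Our potential has the form used in pathwise maximal inequalities (Azéma and Yor, 1979; Acciaio et al., 2013). That a growing stepsize creates a useful negative term is known in online learning (Agarwal et al., 2017). The surcharge in PeakFP resembles width reduction (Christiano et al., 2011). Our contribution is the peak-price stepsize rule, together with the proof that it pays for its own changes and controls the width.

## 3 Main Results

### 3.1 Conventions

Arithmetic operations, comparisons and exponentials have unit cost. We write $\|z\|_w^2=\sum_iw_iz_i^2$.

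We normalize (1) as follows. A variable that appears in no packing row is set large enough to satisfy its covering rows, and is removed along with them. Zero packing rows are removed, and a zero covering row proves infeasibility. Each column is scaled so that $\max_jP_{jm}=1$. Every feasible point then satisfies $x\le\mathbf 1$.

### 3.2 A federated formulation

There are $M$ clients and $J$ resources. Client $m$ chooses a load vector $u_m$, and the goal is to

$$\text{find } u_m\in\mathcal U_m\quad\text{such that}\quad a\le\sum_{m=1}^Mu_m\le b. \tag{2}$$

**Assumption 1.** Each $\mathcal U_m\subseteq[0,1]^J$ is nonempty, compact and convex. For all $j$, we have $0\le a_j\le\min\{b_j,M\}$ and $b_j\le B$.

Let $Hz=(z,-z)\in\mathbb R^{2J}$. The *residual* of $u=(u_1,\dots,u_M)$ is

$$v(u)=H\sum_mu_m-(b,-a).$$

Each resource thus has an upper row and a lower row. We call $u$ *$\delta$-feasible* if $u_m\in\mathcal U_m$ for all $m$ and $v(u)\le\delta\mathbf 1$.

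### 3.3 The PeakCS algorithm

Each row has a *meter* $(p,w)$, made of a price $p$ and a weight $w$, and initialized at $(0,1)$. To *feed* it a number $z$, compute $y=p/w+z$ and set

$$(p^+,w^+)=\begin{cases}\big(w\max\{y,0\},\ w\big)&\text{if }y\le1,\\ \big(we^{y-1},\ we^{y-1}\big)&\text{if }y>1.\end{cases} \tag{3}$$

The weight is the larger of $1$ and the peak price so far. Below the peak, (3) is a projected gradient step with stepsize $w$. Above it, (3) is a multiplicative update.

> **Algorithm 1: PeakCS**
>
> **Input:** a $\delta_0$-feasible point $u^0$ with $\delta_0\ge0$; a stepsize $\eta$; a number of rounds $T$. Write $v^t=v(u^t)$.
>
> For $t=1,\dots,T$:
> 1. *Predictor.* Feed $\frac\eta Mv_i^{t-1}$ to each meter $i$. Call the result $(\hat p^t,\hat w^t)$.
> 2. *Client sampling.* Draw $m\in\{1,\dots,M\}$ uniformly, independently of the past.
> 3. *Local training.* Client $m$ finds an approximate minimizer $u_m^t\in\mathcal U_m$ of
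> $$\psi^t(u)=\langle\hat p^t,Hu\rangle+\eta\,\|H(u-u_m^{t-1})\|_{\hat w^t}^2.$$
> The other clients keep their vectors.
> 4. *Corrector.* Feed $\eta(v_i^t-v_i^{t-1})$ to each meter $i$. Call the result $(p^t,w^t)$.
> 5. Abort if $\max_iw_i^t>16J$.
>
> **Output:** $\bar u=\frac1{T+M}\big(\sum_{t=0}^{T-1}u^t+Mu^T\big)$.

With the weights frozen, this is a projected form of 5GCS with cohort size one. The prices play the role of the model, and the local losses are support functions. Row $i$ has server stepsize $\eta w_i/M$ and client stepsize $1/(2\eta w_i)$. Their product is $1/(2M)$, as in Grudzień et al. (2023).

### 3.4 Local solver: any method

As in 5GCS, the local error may be proportional to the squared length of the move.

**Assumption 2.** In every round, the sampled client $m$ returns $u_m^t\in\mathcal U_m$ with

$$\max_{u\in\mathcal U_m}\langle\nabla\psi^t(u_m^t),u_m^t-u\rangle\le\frac\eta4\|H(u_m^t-u_m^{t-1})\|_{\hat w^t}^2+\frac1T.$$

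Exact minimizers satisfy this. For $\eta\le1/4$, so does any point of $\mathcal U_m$ whose value is within $(7JT)^{-2}$ of the minimum (Appendix B.3).

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with*

$$\eta=\frac1{4\big(\ell+\sqrt{B+\delta_0}\big)},\qquad\text{where }\ \ell=1+\ln(16J).$$

*(i) If the run does not abort, then $\bar u$ is $\delta$-feasible for $\delta=\frac M{T+M}\big(\delta_0+\ell/\eta\big)$.*

*(ii) If (2) is feasible, the run aborts with probability at most $1/2$.*

Restarting removes the need for a good initial point.

**Corollary 3.2.** *Let (2) be feasible and let $0<\delta<M$. From any initial $u_m\in\mathcal U_m$, restarted PeakCS finds a $\delta$-feasible point with an expected number of local solves*

$$O\left(M\log\frac{2M}\delta+M\,\frac{\ell(\ell+\sqrt B)}\delta\right).$$

Client sampling is what keeps the width out of this bound. If all clients moved together, the corrector would produce the square of a sum over clients. With one client per round it produces a sum of squares. The analysis then needs only a bound on the current load of each row, and the corrector supplies that bound.

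### 3.5 Local solver: one variable of a linear program

We make each variable $x_m$ of (1) a client, with

$$\mathcal U_m=\big\{\big((P_{jm}x_m)_j,\ (c_j)_j\big):\ 0\le x_m\le1,\ \ 0\le c_j\le\min\{1,Q_{jm}x_m\}\big\}. \tag{4}$$

Here $c_j$ is the coverage that the client declares in covering row $j$. It may declare less than it provides, which removes the effect of large covering coefficients.

**Theorem 3.3.** *(i) If (1) is feasible, PeakCS finds an $\varepsilon$-solution in expected time $O(N\varepsilon^{-1}\log^2(2J))$.*

*(ii) Let $P$ and $Q$ have entries in $[0,1]$, with no row or column of the system zero, and let $1\le B\le M$. Suppose some $x\in[0,1]^M$ satisfies $Px\le B\mathbf 1$ and $Qx\ge B\mathbf 1$. Then an $x\in[0,1]^M$ with $Px\le(1+\varepsilon)B\mathbf 1$ and $Qx\ge(1-\varepsilon)B\mathbf 1$ is found in expected time $\tilde O\big(N+N/(\varepsilon\sqrt B)\big)$.*

### 3.6 Local solver: a single-commodity flow

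Consider a directed graph with $E$ edges, capacities $\kappa_e>0$ and $M$ routable, nonzero demand vectors $d_m$. All data are polynomially bounded integers.

The *concurrent* problem asks for the least $\lambda^\star$ such that all demands can be routed together within capacities $\lambda^\star\kappa$. In the *weighted maximum* problem, each $d_m$ is a unit source–sink demand with a profit $\pi_m>0$. One routes $\beta_md_m$ within capacities $\kappa$ so as to maximize $\sum_m\pi_m\beta_m$. Equal profits give the *maximum* problem.

A *flow call* takes a single-commodity flow problem with capacities and an edge-separable convex quadratic cost. It returns a feasible flow that is optimal up to an inverse polynomial additive error, or reports that no feasible flow exists.

**Theorem 3.4.** *With high probability, each of these problems is solved within a factor $1\pm\varepsilon$ using $\tilde O(M/\varepsilon)$ flow calls and $O(E)$ further operations per call.*

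*Suppose also that every commodity has total supply at most $\lambda^\star\min_e\kappa_e/B$, for a given $1\le B\le M$. Then $\tilde O\big(M+M/(\varepsilon\sqrt B)\big)$ calls suffice for the concurrent problem.*

For $M$ and $1/\varepsilon$ polynomial in $E$, a flow call takes time $E^{1+o(1)}$ by the convex flow algorithm of Chen et al. (2022). The second bound therefore improves the running time $E^{1+o(1)}M/\varepsilon$ of Chen, Graur and Sidford (2025) by a factor of $\min\{\sqrt B,1/\varepsilon\}$ on such instances.

### 3.7 Full participation

We now let all variables of (1) move in every round. Three devices replace the protection that sampling gave. The local regularizer is entropic, so loads grow slowly. An overloaded packing row levies a growing surcharge. An oversatisfied covering row is scaled down.

Set $x^0=\frac\varepsilon M\mathbf 1$. All iterates will dominate $x^0$, so we delete the covering rows that $x^0$ already satisfies. Let $A$ stack $P$ and the remaining rows of $Q$, and write $V^t=Ax^t$. Define

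$$(s_i,\ v_i^t)=\begin{cases}(+1,\ V_i^t-1-\varepsilon)&\text{for packing rows},\\ (-1,\ 1-V_i^t)&\text{for covering rows}.\end{cases}$$

The parameters are

$$L=4+\ln\frac{MJ}\varepsilon,\qquad\gamma=\frac1{40L},\qquad\rho=\frac1{40L^2},\qquad\eta=\frac1{800L^3}.$$

> **Algorithm 2: PeakFP**
>
> Each row has one meter. Set $\omega_i^0=1$ for packing rows and $\omega_i^0=0$ for covering rows.
>
> For $t=1,\dots,T$:
> 1. *Scaling.* Set $\alpha_i^t=1$ for packing rows and $\alpha_i^t=\min\{1,2/V_i^{t-1}\}$ for covering rows.
> 2. *Predictor.* Feed $\eta\alpha_i^tv_i^{t-1}$ to each meter $i$. Call the result $(\hat p^t,\hat w^t)$.
> 3. *Surcharge.* For packing rows with $V_i^{t-1}>4$, set $g_i^t=\omega_i^t=e^\gamma\omega_i^{t-1}$. For all other rows, set $g_i^t=0$ and $\omega_i^t=\omega_i^{t-1}$.
> 4. *Local step.* For every $m$, set $x_m^t=\max\big\{\varepsilon/M,\ x_m^{t-1}\exp(-G_m^t/W_m^t)\big\}$, where
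> $$G_m^t=\sum_iA_{im}\Big(\rho s_i\alpha_i^t\hat p_i^t+\tfrac14g_i^t\Big),\qquad W_m^t=\sum_iA_{im}\big(\hat w_i^t+\omega_i^t\big).$$
> 5. *Corrector.* Feed $\eta\alpha_i^t(v_i^t-v_i^{t-1})$ to each meter $i$. Call the result $(p^t,w^t)$.
>
> **Output:** $\bar x=\frac1T\sum_{t=1}^Tx^t$.

**Theorem 3.5.** *If (1) is feasible and $T\ge800L^4/\varepsilon$, then the output of Algorithm 2 is a $2\varepsilon$-solution.*

A round consists of three sparse matrix–vector products and coordinatewise operations. Running the method with $\varepsilon/2$ and checking its output gives the following.

**Corollary 3.6.** *A deterministic algorithm with work $O(N\varepsilon^{-1}\log^4(N/\varepsilon))$ and depth $O(\varepsilon^{-1}\log^5(N/\varepsilon))$ either returns an $\varepsilon$-solution of (1) or correctly reports that (1) is infeasible.*

## 4 Tightness and Limitations

Given $M$, $J$ and $\varepsilon$, PeakFP only passes messages between a variable and the rows in which it appears. For algorithms of this kind, a folklore path example shows that $\Omega(1/\varepsilon)$ rounds are necessary.

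Take the largest $k$ with $(4k+3)\varepsilon<1$. Impose $x_i+x_{i+1}=1$ for $1\le i\le2k$, and add either $x_1\ge1$ or $x_2\ge1$. Both instances are feasible, and every $\varepsilon$-solution has $|x_{i+2}-x_i|\le2\varepsilon$. The first instance forces $x_{2k+1}\ge1-(2k+1)\varepsilon$, and the second forces $x_{2k+1}\le(2k+2)\varepsilon$. These ranges are disjoint, so information must travel distance $\Omega(k)$.

We do not claim that the logarithmic factors or the dependence on $B$ are optimal. We do not analyze finite precision, and we report no experiments. Theorem 3.4 removes the factor $E^{o(1)}$ from the number of flow calls, but each call still carries such a factor in its running time. That theorem also does not cover the general composite objective of Chen, Graur and Sidford (2025).

# Appendix

## A Basic Inequalities

### A.1 The meter

A meter always satisfies $0\le p\le w$, and its weight never decreases. Its *energy* is

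$$\phi=\frac12\Big(w+\frac{p^2}w\Big).$$

The energy starts at $1/2$ and is always at least $w/2$.

**Lemma A.1.** *Suppose that feeding $z$ takes a meter from $(p,w)$ to $(p^+,w^+)$, and its energy from $\phi$ to $\phi^+$.*

*(a) $\phi^+-\phi\le p^+z$.*

*(b) If $z\le1/4$, then $\phi^+-\phi\le pz+\frac34wz^2$.*

*(c) Any run of consecutive inputs sums to at most $1+\ln w_{\rm end}$, where $w_{\rm end}$ is the weight at the end of the run.*

*(d) Consecutive inputs of the same sign have the same effect as their sum.*

*Proof.* Define

$$h(y)=\begin{cases}\frac12\big(1+\max\{y,0\}^2\big)&\text{if }y\le1,\\ e^{y-1}&\text{if }y\ge1.\end{cases}$$

This function is convex and continuously differentiable. With $r=p/w\in[0,1]$, rule (3) gives

$$\phi=wh(r),\qquad p=wh'(r),\qquad\phi^+=wh(r+z),\qquad p^+=wh'(r+z).$$

Part (a) is the convexity of $h$. Part (b) holds because $h'$ is Lipschitz on $(-\infty,5/4]$ with constant $e^{1/4}<3/2$.

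The quantity $\ln w+p/w$ changes by exactly $z$ if $r+z\ge0$, and by $-r>z$ otherwise. It always lies in $[0,1+\ln w]$. This proves (c).

For (d), negative inputs act by $r\mapsto\max\{r+z,0\}$. Positive inputs first raise $r$ to $1$ and then add the remainder to $\ln w$. Both actions compose additively. ∎

### A.2 Summation by parts

For real numbers $z^0,\dots,z^t$ and nonnegative numbers $D^0,\dots,D^t$,

$$\sum_{k=1}^tz^k(D^{k-1}-D^k)\le z^0D^0+\sum_{k=1}^t(z^k-z^{k-1})D^{k-1}\qquad\text{if }z^t\ge0. \tag{5}$$

Indeed, the two sides differ by $z^tD^t$.

### A.3 Relative entropy

For $x,y>0$, let $K(x,y)=x\ln(x/y)-x+y$. Taylor's formula gives $K(x,y)\ge(x-y)^2/(2\max\{x,y\})$. The function $K$ is also jointly convex and positively homogeneous. Hence, for coefficients $A_m\ge0$ that are not all zero,

$$\sum_mA_mK(x_m,y_m)\ge\frac{(X-Y)^2}{2\max\{X,Y\}},\qquad X=\sum_mA_mx_m,\quad Y=\sum_mA_my_m. \tag{6}$$

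Let $W>0$ and $x_{\min}>0$. The point $y^+=\max\{x_{\min},ye^{-G/W}\}$ minimizes $Gx+WK(x,y)$ over $x\ge x_{\min}$. Its optimality condition reads

$$G(y^+-x)\le W\big[K(x,y)-K(x,y^+)-K(y^+,y)\big]\qquad\text{for all }x\ge x_{\min}. \tag{7}$$

## B Analysis of PeakCS

### B.1 Proof of Theorem 3.1

**Part (i).** By convexity, $\bar u_m\in\mathcal U_m$. The inputs to meter $i$ sum to

$$\eta\Big(\frac1M\sum_{t=0}^{T-1}v_i^t+v_i^T-v_i^0\Big)=\eta\Big(\frac{T+M}Mv_i(\bar u)-v_i^0\Big).$$

If the run does not abort, Lemma A.1(c) bounds this sum by $\ell$. Since $v_i^0\le\delta_0$, the claim follows.

**Part (ii).** Let $u^\star$ solve (2). Let $\mathcal F_t$ be the history through round $t$. Let $\theta$ be the round in which the run aborts, with $\theta=T$ if it does not. For a row $i$ belonging to resource $j$, define

$$D_i^t=\sum_{m=1}^M(u_{m,j}^t-u_{m,j}^\star)^2.$$

*Step 1: loads stay small.* Fix $t<\theta$, and let $i$ be the upper row of resource $j$. We claim that

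$$v_i^t\le\delta_0+\ell/\eta. \tag{8}$$

Let $k\le t$ be the last time with $v_i^k\le\delta_0$. It exists because $v_i^0\le\delta_0$. If $k=t$, there is nothing to prove. Otherwise, the inputs from the corrector of round $k+1$ through the corrector of round $t$ sum to

$$\eta(v_i^t-v_i^k)+\frac\eta M\sum_{k<k'<t}v_i^{k'}\ \ge\ \eta(v_i^t-\delta_0).$$

Here we used $v_i^{k'}>\delta_0\ge0$. As $w_i^t\le16J$, Lemma A.1(c) gives (8).

For $y,y'\in[0,1]$ we have $(y-y')^2\le y+y'$. So, for both rows of resource $j$,

$$D^t_i\le\sum_mu_{m,j}^t+\sum_mu_{m,j}^\star\le2B+\delta_0+\ell/\eta.$$

Put $q=\ell/(\ell+\sqrt{B+\delta_0})\in(0,1]$. The choice of $\eta$ gives

$$\eta^2D_i^t\le\frac{(1-q)^2}8+\frac q4\le\frac14\qquad\text{for all rows }i\text{ and all }t<\theta. \tag{9}$$

*Step 2: one round.* Fix $t\le\theta$, let $m$ be the sampled client, and put $\Delta=u_m^t-u_m^{t-1}$. Let $\Phi^t$ be the total energy of the meters after round $t$. The corrector inputs are the entries of $\eta H\Delta$, which are at most $\eta\le1/4$. Apply Lemma A.1(a) to the predictor and Lemma A.1(b) to the corrector:

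$$\Phi^t-\Phi^{t-1}\le\frac\eta M\langle\hat p^t,v^{t-1}\rangle+\eta\langle\hat p^t,H\Delta\rangle+\frac34\eta^2\|H\Delta\|_{\hat w^t}^2. \tag{10}$$

Only client $m$ moves, so

$$\langle\nabla\psi^t(u_m^t),u_m^t-u_m^\star\rangle=\langle\hat p^t,H(u_m^t-u_m^\star)\rangle+\eta\|H\Delta\|_{\hat w^t}^2-\eta\sum_i\hat w_i^t(D_i^{t-1}-D_i^t).$$

Assumption 2 therefore implies

$$\langle\hat p^t,H(u_m^t-u_m^\star)\rangle+\frac34\eta\|H\Delta\|_{\hat w^t}^2\le\eta\sum_i\hat w_i^t(D_i^{t-1}-D_i^t)+\frac1T. \tag{11}$$

Write $\Delta=(u_m^t-u_m^\star)-(u_m^{t-1}-u_m^\star)$ in the middle term of (10), and use (11). This yields

$$\Phi^t-\Phi^{t-1}\le\eta\xi^t+\eta^2\sum_i\hat w_i^t(D_i^{t-1}-D_i^t)+\frac\eta T, \tag{12}$$

where

$$\xi^t=\frac1M\langle\hat p^t,v^{t-1}\rangle-\langle\hat p^t,H(u_m^{t-1}-u_m^\star)\rangle.$$

The vector $\hat p^t$ is nonnegative and $\mathcal F_{t-1}$-measurable, and $m$ is uniform. Hence

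$$\mathbb E[\xi^t\mid\mathcal F_{t-1}]=\frac1M\langle\hat p^t,v(u^\star)\rangle\le0.$$

*Step 3: summation.* Apply (5) with $z^0=0$ and $z^t=\hat w_i^t$ for $t\ge1$. The weights are nondecreasing, so (9) gives

$$\eta^2\sum_{t=1}^\theta\hat w_i^t(D_i^{t-1}-D_i^t)\le\frac14\hat w_i^\theta\le\frac14w_i^\theta.$$

The event $\{t\le\theta\}$ belongs to $\mathcal F_{t-1}$, and all variables are bounded. Thus $\mathbb E\sum_{t\le\theta}\xi^t\le0$. There are $2J$ meters, so $\Phi^0=J$. Summing (12) now gives

$$\frac12\,\mathbb E\sum_iw_i^\theta\ \le\ \mathbb E\,\Phi^\theta\ \le\ J+\eta+\frac14\,\mathbb E\sum_iw_i^\theta.$$

Therefore $\mathbb E\sum_iw_i^\theta\le4J+1\le8J$. An abort requires $\sum_iw_i^\theta>16J$. By Markov's inequality, this has probability at most $1/2$. ∎

### B.2 Proof of Corollary 3.2

Every initial point is $M$-feasible. Suppose we hold a $\delta_0$-feasible point. Since $4\ell\sqrt{\delta_0}\le4\ell^2+\delta_0$,

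$$\delta_0+\ell/\eta\le2\delta_0+8\ell(\ell+\sqrt B).$$

Run a stage of

$$T=\big\lceil M\big(4+16\ell(\ell+\sqrt B)/\delta_0\big)\big\rceil$$

rounds with fresh meters. By Theorem 3.1(i), it returns a $(\delta_0/2)$-feasible point unless it aborts. Repeat an aborted stage. By Theorem 3.1(ii), this takes at most two attempts in expectation. Summing over the values $\delta_0=M,M/2,\dots$ that exceed $\delta$ proves the bound. ∎

### B.3 Local accuracy in function value

Let $\eta\le1/4$, and let $u^+\in\mathcal U_m$ be within $\nu$ of the minimum of $\psi^t$. The predictor inputs are at most $\eta$, because $v^{t-1}\le M\mathbf 1$. Hence $\hat w_i^t\le16Je^{1/4}$, and $\eta\sum_i\hat w_i^t\le11J^2$.

For $u\in\mathcal U_m$ and $0<\tau\le1$,

$$-\nu\le\psi^t\big(u^++\tau(u-u^+)\big)-\psi^t(u^+)\le-\tau\langle\nabla\psi^t(u^+),u^+-u\rangle+11J^2\tau^2.$$

Take $\tau=1/(22J^2T)$. If $\nu\le(7JT)^{-2}$, the inner product is at most $\nu/\tau+11J^2\tau\le1/T$. So Assumption 2 holds. ∎

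## C Analysis of PeakCS for Linear Programs and Flows

### C.1 Proof of Theorem 3.3

*Reduction.* Put $B=1$ in part (i). Use the sets (4), with $[a_j,b_j]=[0,B]$ for packing rows and $a_j=b_j=B$ for covering rows. Assumption 1 holds.

Let $x^\star$ be feasible. Each covering row satisfies $\sum_m\min\{1,Q_{jm}x_m^\star\}\ge B$. In part (i), this is because a truncated term alone contributes $1$. In part (ii), no term is truncated. Scaling these terms down so that they sum to $B$ gives a solution of (2).

Conversely, store $x_m$ with $u_m$ and average the two together. If $\bar u$ is $\varepsilon B$-feasible, then $P\bar x\le(1+\varepsilon)B\mathbf 1$ and $Q\bar x\ge(1-\varepsilon)B\mathbf 1$.

For part (i), start from $u^0=0$ with $\delta_0=1$, and repeat aborted runs. Theorem 3.1 requires $T=O(M\ell^2/\varepsilon)$. For part (ii), apply Corollary 3.2 with $\delta=\varepsilon B$.

It remains to implement a round in time $O(N_m)$, where $N_m$ is the number of nonzeros in the sampled column. A run then takes expected time $O(N+TN/M)$, which proves both parts.

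*The local problem.* Only the $N_m$ coordinates in the support of column $m$ can be nonzero. Up to a constant, $\psi^t(u)=\sum_j\mu_j(u_j-z_j)^2$ with explicit $\mu_j>0$ and $z_j$. Let $\tilde c_j$ be the projection of $z_j$ onto $[0,1]$. For fixed $x_m$, the best declaration is $c_j=\min\{\tilde c_j,Q_{jm}x_m\}$.

Substituting these values leaves a function of $x_m\in[0,1]$. It is convex, being a partial minimum of a convex function over a convex set. It is a sum of $N_m$ piecewise quadratic terms, each with at most one breakpoint.

To minimize it, evaluate its one-sided derivatives at the median of the remaining breakpoints, and keep the side that contains a minimizer. Merge the terms that have no breakpoint on that side into one quadratic, and repeat. With linear-time median selection, this finds an exact minimizer in time $O(N_m)$.

*The meters.* While no sampled column touches a resource, its residuals are constant and its corrector inputs are zero. By Lemma A.1(d), its pending predictor inputs can be fed as one sum when it is next touched, or at the end. Weights never decrease, so testing them at these moments detects every abort. The average of $u_m$ needs updating only when client $m$ is sampled, and once at the end. ∎

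### C.2 Proof of Theorem 3.4

*Concurrent flow.* Put $B=1$ for the first claim. Given a guess $\lambda$, let the resources be the edges, with $[a_e,b_e]=[0,B]$. Define

$$\mathcal U_m=\Big\{\Big(\frac{BF_e}{\lambda\kappa_e}\Big)_e:\ F\text{ routes }d_m,\ \ 0\le F_e\le\frac{\lambda\kappa_e}B\Big\}.$$

If $\lambda\ge\lambda^\star$, then (2) is feasible. For $B=1$ this is immediate. For the second claim, remove cycles from an optimal routing. Each commodity then sends at most its total supply through any edge.

Initial points take $M$ flow calls, and the guess fails if some $\mathcal U_m$ is empty. By Appendix B.3, each local problem is one flow call. Run the stages of Appendix B.2 with $\delta=\varepsilon B$. Allow each stage $O(\log(EM/\varepsilon))$ attempts, and let the guess fail if all attempts abort. A guess costs $\tilde O(M+M/(\varepsilon\sqrt B))$ calls.

By Theorem 3.1(i), a successful guess routes all demands within capacities $(1+\varepsilon)\lambda\kappa$. By Theorem 3.1(ii), every tested guess $\lambda\ge\lambda^\star$ succeeds with high probability.

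Both $\lambda^\star$ and $1/\lambda^\star$ are polynomially bounded. Bisection over the powers of $1+\varepsilon$ therefore uses $\tilde O(1)$ guesses. It ends with a successful guess whose predecessor failed, and so gives congestion at most $(1+\varepsilon)^2\lambda^\star$.

*Weighted maximum flow.* Given a guess $\Pi>0$ for the profit, let $\mathcal U_m$ consist of the vectors $\big((F_e/\kappa_e)_e,\ \pi_m\beta/\Pi\big)$ such that

$$F\text{ routes }\beta d_m,\qquad0\le F\le\kappa,\qquad0\le\beta\le\Pi/\pi_m.$$

Each edge has the interval $[0,1]$, and the last resource has the interval $[1,1]$. If $\Pi$ is at most the optimum, scaling down an optimal flow shows that (2) is feasible.

Treat $\beta$ as the flow on a return arc from sink to source. The local problem is then a flow call on a circulation. Dividing an $\varepsilon$-feasible point by $1+\varepsilon$ gives a feasible flow of profit at least $\frac{1-\varepsilon}{1+\varepsilon}\Pi$. Bisect as before.

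In both problems, dividing $\varepsilon$ by a constant finishes the proof. ∎

## D Analysis of PeakFP

We prove Theorem 3.5. Let $x^\star$ be feasible for (1), and put

$$x_m^\circ=\max\{x_m^\star,\varepsilon/M\}\le1,\qquad V^\circ=Ax^\circ.$$

Entries of $P$ are at most $1$, so packing rows have $V_i^\circ\le1+\varepsilon\le3/2$. Define the slack $\sigma_i=1+\varepsilon-V_i^\circ$ for packing rows and $\sigma_i=V_i^\circ-1$ for covering rows. All slacks are nonnegative. Define also

$$D_i^t=\sum_mA_{im}K(x_m^\circ,x_m^t),\qquad R_i^t=\sum_mA_{im}K(x_m^t,x_m^{t-1}).$$

We set $\hat w_i^0=1$, and again write $\Phi^t$ for the total energy after round $t$.

### D.1 Elementary bounds

We have $0\le\alpha_i^t\hat p_i^t\le\hat w_i^t$, $0\le g_i^t\le\omega_i^t$ and $\rho\le1/4$. Hence $-\rho\le G_m^t/W_m^t\le1/4$. Since $x_m^{t-1}\ge\varepsilon/M$, it follows that

$$\tfrac34V_i^{t-1}\le V_i^t\le e^\rho V_i^{t-1}. \tag{13}$$

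Since $x_m^\circ/x_m^t\le M/\varepsilon$,

$$D_i^t\le LV_i^\circ+V_i^t. \tag{14}$$

Every remaining row has $V_i^0\le1$, and $V_i^\circ\le(M/\varepsilon)V_i^0$. Therefore

$$D_i^0\le2LM/\varepsilon. \tag{15}$$

### D.2 Weights of covering rows

A covering row can have a large load or a large slack. The next lemma shows that neither makes its weight increases expensive.

**Lemma D.1.** *For every covering row $i$ and every $k\ge1$,*

$$(\hat w_i^k-\hat w_i^{k-1})D_i^{k-1}\le5L(\hat w_i^k-\hat w_i^{k-1})+\rho\,\alpha_i^k\hat p_i^k\sigma_i. \tag{16}$$

*Proof.* Drop the index $i$, and assume $\hat w^k>\hat w^{k-1}$, since otherwise (16) is trivial. Two inputs separate these weights: the corrector of round $k-1$ and the predictor of round $k$. They are

$$z_1=\eta\alpha^{k-1}(V^{k-2}-V^{k-1}),\qquad z_2=\eta\alpha^k(1-V^{k-1}),$$

with $z_1=0$ if $k=1$. We have $z_2\le\eta$. By (13) and $\alpha^{k-1}V^{k-2}\le2$, we also have $z_1\le\eta/2$.

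We first show that $V^{k-1}\le2$. Suppose not. Then $z_2<0$, so the increase came from $z_1$. Thus $z_1>0$, and $V^{k-2}>V^{k-1}>2$. The predictor input of round $k-1$ was then $2\eta(1/V^{k-2}-1)\le-\eta$, which left $\hat p^{k-1}/\hat w^{k-1}\le1-\eta$. From that state, an input $z_1\le\eta/2$ cannot raise the weight. This is a contradiction.

Hence $V^{k-1}\le2$, so $\alpha^k=1$ and $z_2\ge-\eta$. The price equals the weight just after an increase, and at most the input $z_2$ follows. Therefore $\hat p^k\ge(1-\eta)\hat w^k$. The two inputs raise $\ln w$ by at most $3\eta/2$, so

$$\hat w^k-\hat w^{k-1}\le\tfrac32\eta\hat w^k\le2\eta\hat p^k.$$

By (14), $D^{k-1}\le L(1+\sigma)+2\le5L+L\sigma$. Since $2\eta L\le\rho$, inequality (16) follows. ∎

### D.3 Bounded loads give bounded weights

**Lemma D.2.** *Suppose $V_i^k\le12$ for all packing rows $i$ and all $k\le t$. Then $w_i^t\le e^{L-3}$ and $\omega_i^t\le e^{L-3}$ for all rows.*

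*Proof.* Fix a round $1\le k\le t$. Every row satisfies $\alpha_i^k\max\{V_i^k,V_i^{k-1}\}\le12$. For packing rows this is the hypothesis, and for covering rows it follows from (13). So the corrector input is at most $12\eta\le1/4$. By (6),

$$(\alpha_i^k)^2(V_i^k-V_i^{k-1})^2\le24R_i^k.$$

Apply Lemma A.1(a) to the predictor and Lemma A.1(b) to the corrector, and multiply by $\rho/\eta=20L$. Since $18\rho\eta\le1$,

$$20L(\Phi^k-\Phi^{k-1})\le\sum_i\big[\rho\alpha_i^k\hat p_i^kv_i^k+\hat w_i^kR_i^k\big]. \tag{17}$$

Next apply (7) to each variable with $x=x_m^\circ$, and sum over $m$. Using $s_i(V_i^k-V_i^\circ)=v_i^k+\sigma_i$, we obtain

$$\sum_i\Big[\rho\alpha_i^k\hat p_i^k(v_i^k+\sigma_i)+\tfrac14g_i^k(V_i^k-V_i^\circ)\Big]\le\sum_i(\hat w_i^k+\omega_i^k)\big(D_i^{k-1}-D_i^k-R_i^k\big). \tag{18}$$

If $g_i^k>0$, then $V_i^k>3$ by (13), so $V_i^k-V_i^\circ\ge1$. In all cases, $\omega_i^k-\omega_i^{k-1}=(1-e^{-\gamma})g_i^k\le\gamma g_i^k$. Therefore

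$$\tfrac14g_i^k(V_i^k-V_i^\circ)\ge10L(\omega_i^k-\omega_i^{k-1}). \tag{19}$$

Combine (17)–(19), and drop the nonpositive terms $-\omega_i^kR_i^k$. Sum over $k\le t$, and apply (5) with $z^k=\hat w_i^k+\omega_i^k$. This gives

$$\begin{aligned}&20L(\Phi^t-\Phi^0)+10L\sum_i(\omega_i^t-\omega_i^0)+\sum_{k,i}\rho\alpha_i^k\hat p_i^k\sigma_i\\&\qquad\le2\sum_iD_i^0+\sum_{k,i}\big(\hat w_i^k-\hat w_i^{k-1}+\omega_i^k-\omega_i^{k-1}\big)D_i^{k-1}.\end{aligned} \tag{20}$$

Define

$$S=\sum_i(w_i^t-1)+\sum_i(\omega_i^t-\omega_i^0).$$

Since $\Phi^t-\Phi^0\ge\frac12\sum_i(w_i^t-1)$, the first two terms on the left of (20) total at least $10LS$.

On the right, packing rows have $D_i^{k-1}\le\frac32L+12\le5L$, by (14) and $L\ge4$. Covering rows have $\omega_i^k=0$ and satisfy (16), whose slack terms are absorbed by those on the left. Using (15) and $\hat w_i^t\le w_i^t$, we conclude that

$$10LS\le4LMJ/\varepsilon+5LS.$$

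Thus $S\le MJ/\varepsilon$. All terms of $S$ are nonnegative, so every $w_i^t$ and $\omega_i^t$ is at most $1+MJ/\varepsilon\le e^{L-3}$. ∎

### D.4 Bounded weights give bounded loads

**Lemma D.3.** *For every packing row $i$ and every $t\ge0$, we have $V_i^t\le12$.*

*Proof.* We use induction on $t$, for all packing rows at once. Initially $V_i^0\le\varepsilon$. Suppose the claim holds through time $t$. By Lemma D.2, row $i$ levied a surcharge in at most $(L-3)/\gamma$ of the first $t$ rounds.

Let $k\le t$ be the last time with $V_i^k\le4$. The row levied a surcharge in each of the rounds $k+2,\dots,t$. Hence

$$t+1-k\le\frac{L-3}\gamma+2\le\frac L\gamma=\frac1\rho.$$

By (13), $V_i^{t+1}\le4e^{\rho(t+1-k)}\le4e<12$. ∎

### D.5 Proof of Theorem 3.5

Lemmas D.2 and D.3 give $w_i^T\le e^{L-3}$. The two inputs to meter $i$ in round $t$ sum to $\eta\alpha_i^tv_i^t$. By Lemma A.1(c),

$$\eta\sum_{t=1}^T\alpha_i^tv_i^t\le L.$$

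If $\alpha_i^t<1$, then $i$ is a covering row with $V_i^{t-1}>2$, and (13) gives $v_i^t<0$. So $v_i^t\le\alpha_i^tv_i^t$ in all cases. Therefore

$$\frac1T\sum_{t=1}^Tv_i^t\le\frac L{\eta T}=\frac{800L^4}T\le\varepsilon.$$

For packing rows, this says $(P\bar x)_i\le1+2\varepsilon$. For the remaining covering rows, it says $(Q\bar x)_i\ge1-\varepsilon$. The deleted covering rows are satisfied because $\bar x\ge x^0$. ∎
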